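# How fast can the Rate Control Protocol (RCP) converge with one and with two forms of feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rate Control Protocol (RCP) sets its rate from time-delayed feedback on rate mismatch and queue size. For the standard linear router law, Abuthahir, Malangadan and Raina found that the queue term slows convergence, and that without it the best rate is $1/\tau$, where $\tau$ is the round-trip time. We ask how far this can be improved if the router may use any memoryless, time-invariant law. We work in their fluid model, with one link, one known round-trip time and a queue that is not clipped at zero. With both forms of feedback, we construct a locally Lipschitz, globally stabilizing law that removes every step disturbance in the load *exactly* in finite time. For small steps this takes at most 26 round-trip times, and no law that is differentiable at the equilibrium admits any such bound. With rate mismatch alone, and no spurious equilibria, exact convergence is impossible. Among monotone laws of this kind, the least number of round-trip times needed to reduce all small steps by a factor $\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. If discontinuous laws are admitted, either design can achieve any prescribed exponential rate from all initial data. In this model, the advantage of dropping queue feedback is therefore reversed once the law may be non-linear.

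## 1. Introduction

When a queuing system regulates its arrivals through delayed feedback, the delay limits how quickly it can recover from a disturbance. This limit is usually estimated by linearizing the system and moving the rightmost characteristic root as far left as the gains allow. Such a calculation gives the best performance of one family of feedback laws. It does not say whether the limit comes from the delay, from the information that is fed back, or from the choice of family.

The Rate Control Protocol (RCP) [2] is a natural setting for this question. An RCP router advertises one rate to all its flows, and updates it using the rate mismatch and the queue size. The effect of the queue term on stability has been examined in [3, 4, 5]. Abuthahir, Malangadan and Raina [1] compared the designs with and without it. Using the method of [6], they showed that the design without it has a maximum convergence rate of $1/\tau$, attained at gain $a=1/e$. Their computations show slower convergence when the queue term is added. Together with a Hopf bifurcation analysis, this led them to recommend rate mismatch feedback alone.

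We keep the model of [1], and let the router use any function of the current load and queue size. It has no clock and stores no past measurements. Time is counted in round-trip times (RTTs). Our results are as follows.

- **Two forms of feedback give exact convergence.** Under an explicit locally Lipschitz law, every step response reaches equilibrium in finite time, and every small one does so within 26 RTTs. All other solutions converge at least exponentially (Results 1 and 3).
- **One form of feedback does not.** For monotone laws, the optimal time to reduce small steps by a factor $\varepsilon$ is asymptotic to $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. A quantizer tuned to $\varepsilon$ attains it. For laws with Lipschitz constant $M\ge1$, monotone or not, the time is at least $\sqrt{\ln(1/\varepsilon)/(10M)}$ (Result 2).
- **The rate $1/\tau$ is not a barrier.** For either design, discontinuous laws give any prescribed exponential rate from all initial data (Results 3 and 4).

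Previous finite-time controllers for plants with input delay use a predictor, which stores past inputs (for example, [7]), or time-varying gains, as in act-and-wait control [8, 9, 10]. Our construction borrows the act-and-wait idea, but lets the draining queue take the place of the clock. The fact that the feedback must vanish for a full delay before exact convergence underlies the discussion in [11]. Logarithmic quantizers come from [12], and trade-offs between quantization and convergence time in discrete time are studied in [13]. We are not aware of an earlier memoryless, time-invariant, Lipschitz law that brings a delayed double integrator to rest exactly, or of the sharp bound for monotone laws.

Section 2 describes the model. Section 3 treats settling times, and Section 4 treats global stability and the rate of convergence. Section 5 covers the non-negative queue, and Section 6 concludes.

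## 2. RCP model

Consider a link of capacity $C$ whose flows have a common RTT $\tau$. With advertised rate $R$, load $y(t)=R(t-\tau)$ and queue size $q$, we study

$$
\frac{dR}{dt}=\frac{R}{\tau}\,G\Big(\frac yC-1,\ \frac{q}{C\tau}\Big),\qquad \frac{dq}{dt}=y-C. \tag{1}
$$

The model of [1] is the case $G(u,q)=-au-\beta q$. As there, $q$ may take either sign.

Choose units with $C=\tau=1$. Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, and put

$$
u=y-1,\qquad x=\ln y,\qquad w=u^-,\qquad E=|x|+|q|.
$$

Thus $w\in[0,1)$ is the spare capacity. Writing $G(t)$ for $G(u(t),q(t))$, the model becomes

$$
x'(t)=G(t-1)\quad(t>1),\qquad q'(t)=u(t)\quad(t>0). \tag{2}
$$

The initial data are $q(0)$ and a continuous function $x$ on $[0,1]$. A *law* is a locally bounded Borel function $G$ with $G(0,0)=0$. Since $G$ is evaluated only at past times, integration over successive unit intervals gives a unique global solution, even if $G$ is discontinuous.

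A *step* is the initial condition $q(0)=0$, $x\equiv x_0\ne0$ on $[0,1]$. It arises when flows join or leave a link that was at equilibrium. We call it an overload if $x_0>0$ and an underload if $x_0<0$.

For $0\le\varepsilon\le1/2$, the *settling time* $T_G(\varepsilon)$ is the infimum of all $T\geq1$ such that every sufficiently small step satisfies

$$
|x(t)|\le\varepsilon|x_0|\qquad\text{for all }t\ge T.
$$

Only the load is measured here, so a law without queue feedback is not penalized for leaving a standing queue. The tuning recommended in [1] has a settling time of about $\ln(1/\varepsilon)$. We say that a solution *settles exactly* if $x=q=0$ from some time onwards.

## 3. Settling time analysis

### 3.1. With queue feedback

Fix $0<\beta\le1/8$ and $\gamma\ge1$. Let

$$
b(r)=(2-4|r-1|)^+,\qquad B(r)=\int_{-\infty}^r b(s)\,ds,
$$

so that $b$ is a hat function of unit area supported on $[1/2,3/2]$. Consider the law

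$$
G=-D+P+F,\qquad D=\beta(q-5w)^+,\qquad P=\frac{w\,b(q/w)}{1-wB(q/w)},\qquad F=\gamma q^-, \tag{3}
$$

with $P=0$ when $w=0$. The numerator of $P$ equals $(2w-4|q-w|)^+$, and $wB(q/w)$ has bounded partial derivatives. Hence $G$ is locally Lipschitz. It acts as follows.

| Region | Value of $G$ | Action |
|---|---|---|
| $q>5w$ | $-D$ | reduce the rate |
| $3w/2\le q\le5w$ | $0$ | wait |
| $w/2<q<3w/2$ | $P$ | restore the rate |
| $0\le q\le w/2$ | $0$ | wait |
| $q<0$ | $F$ | raise the rate |

The ratio $q/w$ is the time in which the queue would empty at the present load. So $P$ acts when the queue is about one RTT from empty.

We use three elementary facts. The letter $c$ denotes constants that depend only on $\beta$, $\gamma$ and any stated time horizon.

- **(F1)** $w'(t)\le D(t-1)$ for almost all $t>1$. Indeed $G\ge-D$, and $w'=-(1-w)G(t-1)$ where $u<0$.
- **(F2)** Where $q\ge3w/2$, we have $G=-D$ and $q'\ge-2q/3$.
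- **(F3)** If $E\le\delta$ on $[s-1,s]$ and $\delta$ is small enough, then $E\le c\delta$ for any fixed length of time after $s$. This follows from Gronwall's inequality, because $0\le P\le2w/(1-w)$ gives $|G|+|u|\le cE$ when $E\le1$.

**Step 1: the final approach.** Suppose that at some time $t_\ell\geq 1$,

$$
w(t_\ell)=w_0>0,\qquad q(t_\ell)=\tfrac32w_0,\qquad G=0\ \text{ on }[t_\ell-1,t_\ell]. \tag{4}
$$

Then $u=-w_0$ on $[t_\ell,t_\ell+1]$. For $\theta\in[0,1]$ put $r=3/2-\theta$. We have $q(t_\ell+\theta)=w_0r$, and so

$$
G(t_\ell+\theta)=\frac{d}{d\theta}\ln\big(1-w_0B(r)\big).
$$

Integrating (2), and using $B(3/2)=1$ and $\int_{1/2}^{3/2}B=1/2$, gives

$$
w(t_\ell+1+\theta)=w_0B(r),\qquad q(t_\ell+1+\theta)=w_0\int_{1/2}^rB.
$$

We claim that $\int_{1/2}^rB\le B(r)/2$. Let $0\le z\le1/2$. For $r=1/2+z$ the claim reads $2z^3/3\le z^2$. For $r=3/2-z$ it reads $1/2-z+2z^3/3\le1/2-z^2$. Both inequalities hold.

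Thus $0\le q\le w/2$, and hence $G=0$, on $[t_\ell+1,t_\ell+2]$. Since $u=q=0$ at time $t_\ell+2$, the solution stays at equilibrium from then on.

**Step 2: reaching the final approach.** Call a time $t_1\ge1$ *regular* if

$$
q(t_1)>5w(t_1)\qquad\text{and}\qquad D\le q(t_1)/6\ \text{ on }[t_1-1,t_1].
$$

We show that a regular time is always followed by (4).

First suppose that $s\ge1$ satisfies

$$
q(s)>0,\qquad q(s)\ge5w(s),\qquad D\le q(s)/4\ \text{ on }[s-1,s]. \tag{5}
$$

By (F1) and $q'\ge-w$, for $\theta\in[0,1]$,

$$
w(s+\theta)\le\Big(\frac15+\frac\theta4\Big)q(s)\le\frac9{20}q(s),\qquad
q(s+\theta)\ge\Big(1-\frac\theta5-\frac{\theta^2}8\Big)q(s)\ge\frac{27}{40}q(s). \tag{6}
$$

In particular, $q>3w/2$ on $[s,s+1)$.

Let $t_1$ be regular, and let $t_\ell$ be the first later time at which $q=3w/2$. By (6), $t_\ell\ge t_1+1$. By (F2), $q>0$ and $G\le0$ from $t_1$ to $t_\ell$. So $u$ is non-increasing from $t_1+1$ to $t_\ell$.

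The time $t_\ell$ is finite. Suppose not. If $u$ were negative at some time after $t_1+1$, then $q$ would reach zero. If instead $u\ge0$ after $t_1+1$, then eventually $x'\le-\beta q(t_1+1)$, which forces $u<0$. Both cases are contradictory.

Let $s$ be the last time in $[t_1,t_\ell]$ with $q\ge5w$, and let $t\in[s-1,s]$.

- If $t\ge t_1$, then (F2) gives $D(t)\le q(t)/8\le e^{2/3}q(s)/8<q(s)/4$.
- If $t<t_1$, then $s<t_1+1$, and (6) at $t_1$ gives $D(t)\le q(t_1)/6\le\frac{40}{162}q(s)<q(s)/4$.

So $s$ satisfies (5), and therefore $t_\ell\ge s+1$. On $[s,t_\ell]$ we have $3w/2\le q\le5w$, so $G=0$ there. This proves (4), and the solution settles exactly at time $t_\ell+2$.

**Step 3: the time taken.** In the setting of Step 2, let $t_*$ be any time such that $u$ is non-increasing and $q\ge3w/2$ on $[t_*,t_\ell]$. The choice $t_*=t_1+1$ is always available.

Suppose that $u>0$ on $[t_*,t_*+2m+1)$ for some $m>0$. Then $q$ is increasing there and $D=\beta q$. Measuring time from $t_*$,

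$$
q(m)\ge m\,u(m+1)\ge m\big(x(m+1)-x(2m+1)\big)=m\beta\int_m^{2m}q\ \ge\ \beta m^2q(m).
$$

Hence $m\le\beta^{-1/2}$. The first time $t_2\ge t_*$ with $u\le0$ therefore satisfies $t_2\le t_*+1+2\beta^{-1/2}$.

Now assume the smallness condition

$$
q(t_*)+\big(1+2\beta^{-1/2}\big)u^+(t_*)\le5/3. \tag{7}
$$

Then $q\le5/3$ on $[t_*,t_\ell]$. On $[t_2,t_\ell]$, $w$ is non-decreasing and $q$ is non-increasing. The ratio $k=w/q$ satisfies $k'=k^2+w'/q\ge k^2$.

If $t\ge t_2+1$ and $k(t)<1/5$, then $w\le1/3$ and

$$
w'(t)=(1-w(t))D(t-1)\ge\tfrac23\beta\big(q(t)-5w(t)\big).
$$

It follows that

$$
k'\ge k^2+\tfrac23\beta(1-5k)\ge8\beta\Big(k^2+\frac{1-5k}{12}\Big)\ge\frac{8\beta}{25},
$$

because the last bracket is decreasing on $[0,1/5]$. So $k\ge1/5$ by time $t_2+1+5/(8\beta)$, unless $t_\ell$ has already been reached. Since $(1/k)'\le-1$, at most $7/2$ further units bring $k$ to $2/3$. Under (7), we conclude that

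$$
t_\ell+2-t_*\le T_\beta:=\frac{15}2+\frac2{\sqrt\beta}+\frac5{8\beta},\qquad T_{1/8}<18.2. \tag{8}
$$

**Step 4: leaving the region $q\le0$.** Suppose that on $[s,s+T]$ we have $q\le0$, $q\not\equiv0$, and $u$ non-decreasing. Then $z=-q$ is concave, and positive in the interior. For $t\ge s+2$, concavity gives $z(t-1)\ge z(t)/2$. Hence

$$
z''(t)=-(1+u(t))\,\gamma z(t-1)\le-\tfrac12\gamma\,(1-w(s))\,z(t).
$$

Sturm's comparison theorem yields

$$
T\le2+\pi\sqrt{\frac2{\gamma(1-w(s))}}, \tag{9}
$$

which is less than $6.5$ when $w(s)\le1/50$.

**Step responses.** For an overload, $q(t)=u(0)t$ on $[0,1]$. So $t_1=1$ is regular, and we may take $t_*=0$.

For an underload, $q$ is initially negative. The load is non-decreasing until one unit after the first positive zero $t_0$ of $q$, and $t_0$ is finite by (9). By convexity $u(t_0)>0$, so $q$ increases on $[t_0,t_0+1]$. Thus $t_0+1$ is regular, and we may take $t_*=t_0+1$. For small steps, $t_*<7.5$, and (7) holds by (F3).

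Combining these facts with (8) gives our first result.

**Result 1.** *Under the locally Lipschitz law (3), every step response settles exactly. If $\beta=1/8$, all sufficiently small steps settle exactly within 26 RTTs. In particular, $T_G(0)\le26$.*

*Numerical example.* Let $\beta=1/8$. An overload of at most 25% satisfies (7), since $(1+2\sqrt8)/4<5/3$. The excess load and the queue are then both exactly zero after 18.2 RTTs.

*Remarks.*

- **The disturbance need not be an exact step.** At the regular times found above, the defining inequalities are strict. By continuous dependence, all initial data sufficiently close to a given step also settle exactly.

- **Lipschitz continuity cannot be strengthened to differentiability.** Let $G$ be differentiable at the origin, with linear part $-au-\beta q$ for real $a,\beta$, and suppose that $T_G(0)<\infty$. Divide the step responses by $x_0$ and let $x_0\to0$. The limit solves $u'(t)=-au(t-1)-\beta q(t-1)$ and $q'=u$, with $u=1$ on $[0,1]$ and $u=0$ on some $[T,\infty)$. Clearly $(a,\beta)\neq(0,0)$. On $[T-1,\infty)$ we have $aq'+\beta q=0$, which forces $u=0$ there as well. Repeating this contradicts $u=1$ on $[0,1]$.

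- **More than two RTTs are needed.** Let $G$ be continuous, with $G(0,q)\ne0$ for $q\ne0$, so that the equilibrium is unique. If a step had settled exactly by time 2, then $G$ would vanish along the solution on $[1,\infty)$. But $q$ has a non-zero extremum after time 1. There $u=0$, and so $G\ne0$.

### 3.2. Without queue feedback

A law that uses only rate mismatch gives

$$
x'(t)=-g(x(t-1)),\qquad g(0)=0. \tag{10}
$$

The law in [1] is $g(x)=a(e^x-1)$. We call a law *monotone* if $g$ is non-decreasing, so that a higher load never calls for a higher rate.

Suppose that $g$ vanishes only at $0$. If $x=0$ on $[T,\infty)$ with $T\geq1$, then $g(x)=0$ almost everywhere on $[T-1,\infty)$, so $x=0$ there too. Hence no non-zero solution reaches equilibrium in finite time. We now quantify this.

**Lower bound for monotone laws.** Let $g$ be monotone, let $0<\varepsilon\le1/2$, and take $T>T_G(\varepsilon)$. A step response moves at speed at most $|g(x_0)|$ until it has halved. So there is a $\delta_0>0$ such that

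$$
xg(x)>0\quad(x\ne0),\qquad |g(x)|\ge\eta\min(|x|,\delta_0),\qquad\text{where }\eta=\frac1{2T}. \tag{11}
$$

Fix a small step $0<x_0\le\delta_0$. The sign condition in (11) determines the shape of its response. Up to its first zero, $x$ is non-increasing. After any zero $z$, $|x|$ increases on $[z,z+1]$, and then decreases until the next zero, if there is one.

Fix $h\in(0,1/4]$. We claim that, for $0<A\le\delta_0$ and $t\ge1$,

$$
|x(t)|\ge A\quad\Longrightarrow\quad|x(t')|\ge\frac{\eta h}4A\ \text{ for some }t'\ge t+1-2h. \tag{12}
$$

By moving $t$ forward to the next peak if necessary, we may assume that $t$ lies in a phase where $|x|$ is non-increasing. Let $t_p$ be the start of this phase, and say $x(t)>0$.

Suppose that $x\ge A/2$ on an interval $I\subset[t-h,\infty)$ of length $h$. Then $x$ falls by at least $\eta hA/2$ over $I+1$, and one endpoint of $I+1$ satisfies (12). This leaves three cases.

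*Case 1: $t-t_p\ge h$.* Take $I=[t-h,t]$.

*Case 2: $t-t_p<h$, and $x\ge A/2$ on $[t_p,t_p+h]$.* Take $I=[t_p,t_p+h]$.

*Case 3: $t-t_p<h$, and $x$ falls by more than $A/2$ over $[t_p,t_p+h]$.* Here $t_p>0$, so $x$ increases on $[t_p-1,t_p]$. Since $g$ is monotone, the speed of descent is non-decreasing on $[t_p,t_p+1]$. So $x$ also falls by more than $A/2$ over $[t_p+1-h,t_p+1]$, and $|x|>A/4$ at one of its endpoints.

This proves (12). Apply it $\lceil(T-1)/(1-2h)\rceil\le T/(1-2h)$ times, starting from $t=1$ and $A=x_0$. We arrive at a time beyond $T$, and so

$$
\ln\frac1\varepsilon\le\frac T{1-2h}\,\ln\frac4{\eta h}. \tag{13}
$$

Write $\ell=\ln(1/\varepsilon)$. With $\eta=1/(2T)$, either $T>\ell$, or

$$
T\ge\frac{(1-2h)\,\ell}{\ln\ell+\ln(8/h)}.
$$

As $h$ is arbitrary, $T\ge(1-o(1))\,\ell/\ln\ell$ as $\varepsilon\to0$, uniformly over monotone laws.

**Lower bound for Lipschitz laws.** Now let $g$ have Lipschitz constant $M\ge1$ near $0$, with no monotonicity assumed. Again take $T>T_G(\varepsilon)$.

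Responses to small enough steps stay in any given neighbourhood of $0$. This holds up to time $T$ by Gronwall's inequality, and afterwards by the choice of $T$. Gronwall's inequality also gives $|x(T)-x_0|\le e^{MT}|g(x_0)|$. Hence $|g(x)|\ge\eta|x|$ near $0$, with $\eta=e^{-MT}/2$.

So $g$ has a constant sign on each side of $0$. This must be the sign of $x$, since otherwise a small step would not shrink by time $T$. Thus (11) holds near $0$ with the new $\eta$.

Take $h=1/(4M)$. In Cases 2 and 3 the speed on $[t_p,t_p+1]$ is at most $Mx(t_p)$, so $x\geq 3x(t_p)/4$ on $[t_p,t_p+h]$ and Case 2 always applies. Monotonicity is therefore not needed, and (13) gives

$$
\ell\le2T\big(MT+\ln(32M)\big)\le10MT^2.
$$

**A matching construction.** For $L\ge2$ and $j\in\mathbb Z$, let $I_j=(L^j,L^{j+1}]$. Define an odd, monotone law by

$$
g(x)=(1-1/L)\,L^j\qquad\text{for }x\in I_j. \tag{14}
$$

Call a solution *locked* if $x$, or $-x$, lies in a single $I_j$ throughout some interval $[s-1,s)$ with $s\ge1$. Say that $x$ does.

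Then $x$ falls at the constant speed $(1-1/L)L^j$, and reaches $L^j$ at a time $s_j\le s+L$. It keeps this speed for one more unit. So it lies in $I_{j-1}$ on $[s_j,s_j+1)$, and arrives at $L^{j-1}$ at time $s_j+1$. By induction, $x$ decreases monotonically and

$$
x(s_j+i)=L^{j-i},\qquad i=0,1,2,\dots \tag{15}
$$

Every step is locked with $s=1$. Hence $T_G(\varepsilon)\le L+2+\ell/\ln L$. The choice $L=\ell/(\ln\ell)^2$ meets the lower bound, and we have proved the following.

**Result 2.** *Consider laws that use only rate mismatch.*

*(a) If $g$ vanishes only at $0$, no non-zero solution reaches equilibrium in finite time.*

*(b) As $\varepsilon\to0$,*

$$
\inf_{g\ \mathrm{monotone}}T_G(\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.
$$

*The upper bound is achieved without oscillation, for steps of every size, by (14) with $L$ depending on $\varepsilon$.*

*(c) If $g$ has Lipschitz constant $M\ge1$ near $0$, then $T_G(\varepsilon)\ge\sqrt{\ln(1/\varepsilon)/(10M)}$ for $0<\varepsilon\le1/2$.*

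*Discussion.* Part (c) shows that the gap between the two designs is not due to high gain. The law (3) with $\beta=1/8$ and $\gamma=1$ has a fixed Lipschitz constant near the equilibrium, and its settling time is bounded independently of $\varepsilon$.

## 4. Global stability and rate of convergence

The convergence rate in [1] is a worst case over initial data. We therefore turn from steps to arbitrary initial data.

### 4.1. With queue feedback

Take the law (3), and put $\delta=\max_{[0,1]}E$ and $K=1/(6\beta)\ge4/3$. Introduce the following notation.

- $\mathcal A$ is the set of times at which $q>5w$.
- $t_r$ is the infimum of the regular times, with $t_r=\infty$ if there are none.
- $S$ is the closure of $\mathcal A\cap[0,t_r)$, and $t_e=\sup(S\cup\{0\})$.

**The solution before $t_e$.** A time $t\in\mathcal A$ with $1\le t<t_r$ is not regular. So some $t'\in[t-1,t]$ has $D(t')>q(t)/6$. This means that $t'\in\mathcal A$ and $q(t')>Kq(t)$.

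Repeat the argument from $t'$. Since $q$ is bounded on $[0,t]$, the resulting chain reaches $[0,1)$, and it needs more than $t-1$ links to do so. Hence

$$
0\le5w\le q\le\delta K^{1-t}\quad\text{on }S,
$$

and $S$ meets $[t-1,t]$ for every finite $t\in[1,t_e]$. Let $s(t)$ be the last point of $S$ in that interval.

Outside $\mathcal A$, $q^+$ cannot increase, because $q>0$ forces $w>0$. So $q^+(t)\le\delta K^{2-t}$. Since $D\le\beta q^+$, integrating (F1) from $\max(s(t),1)$ to $t$ gives $w(t)\le c\delta K^{-t}$. Finally, $q^-(t)\le\int_{s(t)}^tw$. Thus

$$
w+|q|\le c\delta K^{-t}\qquad\text{for }t\le t_e.
$$

If $\delta$ is small, or $t$ is large, then $w\le1/2$ and $|G|$ obeys a bound of the same form. So does $|u|$ at some point of $[t-1,t]$, by the mean value theorem applied to $q$. Integrating $x'$ from that point, and using (F3) for $t\le2$, we obtain

$$
E(t)\le c\delta K^{-t}\qquad\text{for }t\le t_e,\ \text{ if $\delta$ is small or $t$ is large.} \tag{16}
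$$

**Convergence.** There are three cases.

*Case 1: $t_r<\infty$.* The solution settles exactly, by Step 2.

*Case 2: $t_r=t_e=\infty$.* Then $E=O(K^{-t})$, by (16).

*Case 3: $t_e<t_r=\infty$.* No time after $t_e$ lies in $\mathcal A$, so $u$ is non-decreasing on $[t_e+1,\infty)$. On this interval $u\le0$, as otherwise the solution would enter $\mathcal A$. So $q$ is non-increasing, and by (9) it cannot become negative. Hence, for large $t$,

$$
0\le q\le5w,\qquad q'\le-q/5,\qquad w(t)\le q(t-1). \tag{17}
$$

Therefore $E=O(e^{-t/5})$. As $\ln K>1/5$, this bound holds in all three cases.

**Lyapunov stability.** Let $\delta$ be small. By (16) and (F3), $E\le c\delta$ up to time $t_e+1$. On $[t_e+1,t_r)$, $u$ is non-decreasing and no time lies in $\mathcal A$. As long as $q>0$ there, we have $u<0$, so $E$ does not increase.

Suppose that $q\le0$ at a first time $s$ in this interval. Then $q\le0$ on $[s,t_r)$, since by convexity a return to positive values would lie in $\mathcal A$. By (9), either $t_r\le s+7$, or $q\equiv0$ on $[s,s+7]$ and the solution has settled. So (F3) gives $E\le c\delta$ up to time $t_r$.

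If $t_r$ is finite, there is a regular time $t_1\le t_r+1$, and (7) holds at $t_1+1$. The solution then settles within a bounded time, by (8). One more use of (F3) gives $E\le c\delta$ for all $t$.

**Arbitrarily fast convergence.** Case 2 can be made as fast as we wish by reducing $\beta$. To accelerate Case 3, we switch $P$ off except when $w$ lies in a sparse set $W$:

$$
G=-D+P\,\mathbf 1_W(w)+F. \tag{18}
$$

Apart from Step 1, the arguments above used only the support of $P$ and the bound $0\le P\le2w/(1-w)$. They apply to (18) as well.

Suppose that (4) holds. If $w_0\in W$, Step 1 is unchanged. If $w_0\notin W$, then $G=0$ on $[t_\ell-1,t_\ell+3/2]$, and $q$ reaches zero at the end of this interval. From then on the solution is exactly the response to an underload step with $w=w_0$. That response reaches (4) in its turn, with a new value of $w$ which we call $\Phi(w_0)$. The map $\Phi$ does not depend on $W$.

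We claim that $\gamma$, $w_*>0$ and $\Lambda$ can be chosen so that

$$
2w_0\le\Phi(w_0)\le\Lambda w_0\qquad\text{for }0<w_0\le w_*. \tag{19}
$$

The upper bound follows from (8), (9) and (F3). For the lower bound, consider the underload step, with $t_*=t_0+1>2$ as in Section 3.1. For small $w_0$ we have $|x_0|\le2w_0$, and so

$$
U:=u(t_*)\ge x(2)=x_0+\gamma w_0/2\ge(\gamma/2-2)w_0.
$$

Take $\gamma>4$, and $w_*$ so small that $U\le1/2$. On $[t_0,t_*]$ we have $0\le q\le U$. On $[t_*,t_*+1]$ we therefore have $u\ge x\ge\ln(1+U)-U/8\ge U/2$. So $q(t_*+1)\ge U/2$. By (F2) and (8),

$$
\Phi(w_0)=\tfrac23q(t_\ell)\ge\tfrac13e^{-2T_\beta/3}(\gamma/2-2)\,w_0.
$$

Since $T_\beta$ does not depend on $\gamma$, we obtain (19) by first taking $\gamma$ large and then $w_*$ small.

Now let $L>3\Lambda$, and set

$$
W=[w_*,1)\cup\bigcup_{j\ge1}\big[w_*L^{-j},\ \Lambda w_*L^{-j}\big].
$$

If $w_0\notin W$, then by (19) one of its first $\lceil\log_2L\rceil$ iterates under $\Phi$ lies in $W$. Each iteration takes a bounded time. So every solution with a regular time still settles exactly, and small ones do so within a bounded time after it. Lyapunov stability follows as before.

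It remains to revisit Case 3 for a solution that does not settle. By (17), $q$ decreases to zero. For large $t$, $G$ can be non-zero only when $q$ lies in one of the intervals

$$
J_j=\big[\tfrac12w_*L^{-j},\ \tfrac32\Lambda w_*L^{-j}\big].
$$

By (17), crossing $J_j$ takes at most $5\ln(3\Lambda)$ units. Crossing the gap between $J_j$ and $J_{j+1}$ takes at most 6 units. Indeed, after one unit in the gap $w$ is constant, and $q\le5w$ would reach zero within five more. So $q$ and $w$ decay at rate at least

$$
\frac{\ln L}{6+5\ln(3\Lambda)}.
$$

Given $\sigma>0$, choose $\beta$ with $\ln K\ge\sigma$, then $\gamma$, $w_*$ and $\Lambda$, and finally $L$ so that this last rate is at least $\sigma$.

**Result 3.** *(a) Under the law (3), the equilibrium is globally asymptotically stable, and every solution satisfies $E(t)=O(e^{-t/5})$.*

*(b) For every $\sigma>0$ there is a discontinuous law of the form (18) under which the equilibrium is globally asymptotically stable and every solution satisfies $E(t)=O(e^{-\sigma t})$. Every step response settles exactly, and small steps do so within a time that depends only on $\sigma$.*

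### 4.2. Without queue feedback

Take the law (14), for which $|g(x)|\le(1-1/L)|x|$, and let $\delta=\max_{[0,1]}|x|$. Then $|x|\le2\delta$ on $[0,2]$.

At a time $t\ge2$, $|x|$ can increase only if $x$ has a zero in $[t-1,t]$. In that case $|x(t)|\le(1-1/L)\max_{[t-2,t-1]}|x|$. So $|x|\le2\delta$ for all time.

Locked solutions are $O(L^{-t})$, by (15). For the others there are three cases.

*Case 1: every closed unit interval contains a zero.* Suppose that $|x|\le L^{j+1}$ on $[s-1,\infty)$. Then $|x'|\le L^j$ after $s$. Integrating to the next zero gives $|x|\le L^j$ on $[s,\infty)$. Hence $x=O(L^{-t})$.

*Case 2: $x$ eventually has one strict sign.* Then $|x|$ eventually decreases. As the solution is not locked, it spends less than one unit in each $I_j$. Again $x=O(L^{-t})$.

*Case 3: $x$ has one strict sign on a closed unit interval, and then a first later zero $z$.* Here $|x|$ increases on $[z,z+1]$ to a peak in some $I_j$. It then decreases to $L^j$, at a time $s>z+1$. On $[s-1,s]$, $x$ has a constant sign and $0<|x|\le L^{j+1}$. So on $[s,s+1)$, $|x|$ decreases at speed at most $(1-1/L)L^j$, and stays in $I_{j-1}$. The solution is therefore locked, and this case does not arise.

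**Result 4.** *Under the monotone law (14), the equilibrium of (10) is globally asymptotically stable, and every solution satisfies $x(t)=O(L^{-t})$. In the original units the convergence rate is $(\ln L)/\tau$, which exceeds $1/\tau$ whenever $L>e$.*

*Discussion.* The higher rate is paid for by an initial wait of up to $L$ RTTs. Result 2(b) shows that, to leading order, no monotone law strikes a better balance between this wait and the eventual rate.

## 5. Extension to a non-negative queue

A physical queue obeys $q'=u$ for $q>0$ and $q'=u^+$ for $q=0$; see [3]. Results 2 and 4 do not involve $q$. With queue feedback, we replace $F$ in (3) by

$$
F=2w\ \text{ if }q=0,\qquad F=0\ \text{ if }q>0. \tag{20}
$$

The law is now discontinuous at the empty queue. Facts (F1)–(F3) still hold. So do Steps 1–3, in which the queue is never empty while $w>0$.

Step 4 is replaced by the following. Suppose that $q\equiv0$ and $u$ is non-decreasing on $[s,s+2]$, with $w(s)\le1/2$. Then $u\le0$ there, and

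$$
0\ge x(s+2)\ge x(s+1)+2w(s+1).
$$

As $|x|<2w$ for $0<w\le1/2$, this forces $w(s+1)=0$, and the solution has settled. If instead $w>1/2$ while the queue stays empty, then $x'\ge1$ one unit later, so $w$ falls to $1/2$ in finite time.

In an underload step, $u$ therefore reaches zero at a finite time $t_0$, with $t_0\le2$ for small steps. It increases strictly on $[t_0,t_0+1]$, so $t_0+1$ is regular, as before.

In the proof of Result 3(a), the new Step 4 takes the place of (9). The only other change is that $q(t)-q(t-1)\ge\int_{t-1}^tu$ is now an inequality. This still bounds $u$ from above at some point of $[t-1,t]$, and the estimate for $w$ bounds it from below.

**Result 5.** *For the non-negative queue and the law (3) modified by (20), the settling statements of Result 1 and the conclusions of Result 3(a) hold.*

## 6. Conclusions

We compared the two designs of RCP over all memoryless, time-invariant router laws, on a single link with a common RTT. The table collects the settling times for small steps in model (1).

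| Feedback | Law | Settling time in RTTs |
|---|---|---|
| Rate mismatch | standard, $a=1/e$ [1] | about $\ln(1/\varepsilon)$ |
| Rate mismatch | best monotone | $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ |
| Rate mismatch | any with Lipschitz constant $M\geq1$ | at least $\sqrt{\ln(1/\varepsilon)/(10M)}$ |
| Both forms | any differentiable at equilibrium | infinite for $\varepsilon=0$ |
| Both forms | (3), with $\beta=1/8$ | at most 26, even for $\varepsilon=0$ |

These results are consistent with the calculations in [1], but show that the design conclusion on convergence depends on the linear form of the law. The queue size tells the router how long remains until the queue empties. A non-linear law can use this to act one RTT in advance.

Exact settling is proved for steps and, more generally, for solutions that have a regular time. For other initial data we prove only exponential convergence. The constructions also rely on a known, common RTT, and their constants have not been optimized. It would be useful to determine the optimal exact settling time, and to learn how much of the gain survives heterogeneous delays and packet-level noise.
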